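\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{hyperref}

\newcommand{\ex}{\operatorname{ex}}
\newcommand{\val}{\operatorname{val}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Learning-Augmented Maximum Flow in One Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Polak and Zub showed that a maximum flow in an $m$-edge network can be computed in $O(m\eta)$ time from a predicted flow with $\ell_1$ error $\eta \geqslant 1$. The known proofs first repair the prediction, then bound the flow value lost in the repair, and finally invoke the Ford-Fulkerson method. We give a proof without this division into stages. Each node gets one of four fixed heights, and flow is pushed along downhill paths in any order. A single linear potential shows that there are at most $3\eta$ pushes. The proof assumes no result about network flows, and it does not need the prediction to satisfy flow conservation. We also give a short proof of the accompanying sample complexity bound.
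\end{abstract}

\section{Introduction}

The Ford-Fulkerson method~\cite{FordF56} for the maximum flow problem consists of one rule, to augment along any residual $s$-$t$ path, and its analysis tracks one quantity, the flow value. It can start from any feasible flow, and it finishes quickly if that flow is nearly optimal.

Suppose that we start instead from a prediction, say the solution to yesterday's instance. It may be close to optimal and yet infeasible. Do we have to make it feasible before we can begin to optimize? Or are one rule and one quantity still enough?

Polak and Zub~\cite{PolakZ22}, and independently Davies et al.~\cite{DaviesMVW23}, proved that a good prediction speeds up the computation. Both treat feasibility and optimality as separate tasks, each with its own procedure and analysis. We observe that they can be treated as one task. Put the nodes with too much incoming flow above the source, and those with too little below the sink. Then repairing and augmenting both mean sending flow downhill.

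\subsection{Our results}

Our main contribution is a simpler proof of the warm-start theorem of Polak and Zub. We begin with the notation.

\begin{definition}
Let $G=(V,E)$ be a directed graph, with parallel edges and loops allowed, and with capacities $c : E \to \mathbb{Z}_{\geqslant 0}$. Two distinct nodes $s,t$ are the \emph{terminals}, and all other nodes are \emph{inner}. A \emph{pseudoflow} is a function $g : E \to \mathbb{Z}$ with $0 \leqslant g \leqslant c$. The \emph{excess} $\ex_g(v)$ of a node $v$ is its incoming flow minus its outgoing flow, and the \emph{value} of $g$ is $\val(g) = -\ex_g(s)$. A \emph{flow} is a pseudoflow with zero excess at all inner nodes, and a \emph{maximum flow} is a flow of largest value.\footnote{In~\cite{PolakZ22} the value is written as a sum over the edges leaving $s$, which is the same thing when no edge enters $s$. To maximize that sum in an arbitrary graph, redirect into $t$ all edges entering $s$. This changes neither the constraints nor the sum.}

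An edge $e=(u,v)$ gives a \emph{residual arc} $(u,v)$ if $g(e)<c(e)$, and a residual arc $(v,u)$ if $g(e)>0$. To \emph{push} a unit along a simple path of residual arcs is to increase $g(e)$ by one for each arc of the first kind, and to decrease it by one for each arc of the second kind.
\end{definition}

A push leaves $g$ a pseudoflow. It moves one unit of excess from the first node of the path to the last, and changes no other excess.

In Section~\ref{sec:warmstart} we prove the following.

\begin{restatable}{theorem}{thmwarmstart}
\label{thm:warmstart}
There is an algorithm that takes $G,s,t,c$ and any prediction $f : E \to \mathbb{Z}_{\geqslant 0}$, and returns a maximum flow. For every maximum flow $f^*$, it makes at most $3\|f-f^*\|_1$ pushes and runs in time
\[O\big(|E| \cdot (1+\|f-f^*\|_1)\big).\]
\end{restatable}

The case in which $f$ satisfies flow conservation is~\cite[Theorem~2]{PolakZ22}, and the time bound for general $f$ is due to Davies et al.~\cite{DaviesMVW23}. The additive $1$, implicit in both papers, pays for reading the input when the prediction is exact.

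Polak and Zub also show that predictions can be learned from samples. In Section~\ref{sec:sample}, which is independent of Section~\ref{sec:warmstart}, we shorten that argument too.

\begin{restatable}{theorem}{thmsample}
\label{thm:sample}
Fix $G,s,t$, a distribution $\mathcal{D}$ over capacities in $\{0,\ldots,c_{\max}\}^E$, and a maximum flow $f^*(c)$ for each $c$. Let $N=c_{\max}|E| \geqslant 1$ and $0<p<1$, and draw $k \geqslant \frac12 N^2\ln(2N/p)$ independent samples $c_1,\ldots,c_k$ from $\mathcal{D}$. Let $\hat f$ minimize $\frac1k\sum_i\|f-f^*(c_i)\|_1$ over a nonempty set $\mathcal{F} \subseteq \mathbb{Z}_{\geqslant 0}^E$. Then, with probability at least $1-p$,
\[\mathbb{E}_{c\sim\mathcal{D}}\|\hat f-f^*(c)\|_1 \leqslant \min_{f\in\mathcal{F}} \mathbb{E}_{c\sim\mathcal{D}}\|f-f^*(c)\|_1+2.\]
\end{restatable}

When $\mathcal{F}$ consists of the predictions satisfying flow conservation, this gives~\cite[Theorem~4]{PolakZ22} with a factor of $|E|$ fewer samples. Theorem~\ref{thm:warmstart} also lets us take $\mathcal{F}=\mathbb{Z}_{\geqslant 0}^E$, and then $\hat f$ is a coordinate-wise median.

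\subsection{Related work}

\paragraph{Earlier proofs.}
Polak and Zub~\cite{PolakZ22} use the flow decomposition theorem to cancel paths and cycles through overloaded edges. They then solve a residual instance with the Ford-Fulkerson method, whose correctness and running time they cite. Their analysis bounds three quantities: the total overload, the value lost in cancelling, and the error in the predicted value.

Davies et al.~\cite{DaviesMVW23} is the work closest to ours, and we borrow its first move, clipping the prediction to the capacities. Their algorithm then restores conservation in three rounds and runs Ford-Fulkerson afterwards. They show that the rounds do not interfere (their Lemma~4), that repair paths exist (Lemma~5), and that the overload, the imbalance and the missing value are all bounded in terms of the error (Lemma~7). The later warm-started push-relabel algorithm~\cite{DaviesVW24} also proceeds in several phases.

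Our proof has no intermediate feasible flow, so there is no need to construct one or to estimate its value. One argument gives feasibility and optimality together, and one inequality bounds all pushes. Nor is the analysis of Ford-Fulkerson assumed: it is the case $f=0$ of the proof.

\paragraph{Pseudoflows and potentials.}
The ingredients we use are classical. Pseudoflows underlie Hochbaum's algorithm~\cite{Hochbaum08} and the Excesses IBFS algorithm~\cite{GoldbergHKKTW15}; the latter augments from the source or an excess to the sink or a deficit. Viewing the difference of two solutions as a subgraph of the residual network is standard, and so is walking in it until one gets stuck, which is the basic step of flow decomposition~\cite[Chapter~3]{AhujaMO93}. Our potential can be read as an exact penalty function for the conservation constraints. It also resembles the potentials used for push-relabel, e.g., in~\cite{DaviesVW24}, but our heights are not distance labels and never change. Descent by unit exchanges is analysed in terms of $\ell_1$ error by Oki and Sakaue~\cite{OkiS23}, after a projection onto the feasible set. What we contribute is the four-height rule and the resulting one-stage analysis.

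\paragraph{Learning predictions.}
Polak and Zub bound the norm of an optimal prediction and take a union bound over all predictions of at most that norm. Davies et al.\ state a sample bound quadratic in $|E|$ for the median, using pseudo-dimension. Khodak et al.~\cite{KhodakBTV22} obtain a bound quadratic in the dimension for learning matching duals by online gradient descent. So the order of the bound in Theorem~\ref{thm:sample} is familiar, and we include it for its proof, which uses the standard expansion of an $\ell_1$ distance into threshold indicators.

\section{Warm-starting by pushing downhill}
\label{sec:warmstart}

\thmwarmstart*

\begin{proof}
We describe the algorithm, show that it can only stop at a maximum flow, and count its pushes. Fix any maximum flow $f^*$ for the analysis.

\paragraph{The algorithm.}
Start with the pseudoflow $g=g_0$, where $g_0(e)=\min\{f(e),c(e)\}$, and assign \emph{heights} once and for all:
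\[
h(v)=\begin{cases}
3 & \text{if $v$ is inner and } \ex_{g_0}(v)>0,\\
2 & \text{if } v=s,\\
1 & \text{if } v=t,\\
0 & \text{if $v$ is inner and } \ex_{g_0}(v)\leqslant 0.
\end{cases}
\]
Call a node \emph{active} if it is a terminal or its current excess is nonzero. Call a residual path \emph{downhill} if it leads from an active node to a strictly lower active node; the nodes in between are arbitrary. The algorithm has one rule:
\begin{center}
\emph{While there is a downhill path, push a unit along it.}
\end{center}
A node of height $3$ can only lose excess, a node of height $0$ can only gain it, and either becomes inactive on reaching zero. So, at all times, inner nodes with positive excess have height $3$, and those with negative excess have height $0$.

\paragraph{Correctness.}
Suppose that $g$ has no downhill path. Draw $f^*-g$ as a directed multigraph: for each edge $e$ take $|f^*(e)-g(e)|$ copies of $e$, reversed if $f^*(e)<g(e)$. All these arcs are residual, because $0\leqslant f^*\leqslant c$. At each node $v$, outdegree minus indegree equals $\ex_g(v)-\ex_{f^*}(v)$. Delete the arcs of $t$-$s$ paths, one path at a time, until no such path is left. If $r$ paths were deleted, then outdegree minus indegree in the remaining multigraph, denoted by $d$, satisfies
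\begin{equation}
\label{eq:degrees}
d(v)=\ex_g(v) \quad\text{for inner } v, \qquad d(s)=\val(f^*)-\val(g)+r.
\end{equation}

Suppose that $d(u)>0$ for some node $u$. Walk from $u$, using each remaining arc at most once, until the walk gets stuck. This can only happen at a node $v$ with $d(v)<0$. By~\eqref{eq:degrees}, both nodes are active, $u$ is a terminal or has height $3$, and $v$ is a terminal or has height $0$. Since $u\neq v$ and $(u,v)\neq(t,s)$, we get $h(u)>h(v)$. So the walk contains a downhill path, a contradiction.

Hence $d\leqslant 0$ everywhere, and as $d$ sums to zero, it vanishes. Now~\eqref{eq:degrees} says that $g$ is a flow and that $\val(g)\geqslant\val(f^*)$.

\paragraph{Running time analysis.}
Consider the linear potential
\[
\Phi(g)=\sum_{v\in V}h(v)\ex_g(v)=\sum_{e=(u,v)\in E}\big(h(v)-h(u)\big)\,g(e).
\]
Each push moves a unit of excess to a lower node, so it decreases $\Phi$ by at least one. There are finitely many pseudoflows, so the algorithm stops. It stops at a maximum flow, which has the same excesses as $f^*$, and thus the same potential. The number of pushes is therefore at most
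\[
\Phi(g_0)-\Phi(f^*)\;\leqslant\;3\,\|g_0-f^*\|_1\;\leqslant\;3\,\|f-f^*\|_1,
\]
where the first inequality holds because heights differ by at most $3$, and the second because $f^*\leqslant c$. To find a downhill path, or learn that none exists, run one graph search from the set of active nodes of height $i$, for each $i=1,2,3$. Ignoring isolated nodes, this takes $O(|E|)$ time, as does the initialization.
\end{proof}

\subsection{A variant with larger pushes}

In practice one would push as many units as the residual capacities allow, stopping if the excess at an inner endpoint reaches zero. Such a step is a sequence of unit pushes along a downhill path, so the theorem still applies. The algorithm of Davies et al.~\cite{DaviesMVW23} is one particular schedule of these steps: it uses the height pairs $3\to0$, $3\to2$, $1\to0$ and $2\to1$, in this order. Hence it, too, uses at most $3\|f-f^*\|_1$ paths in total.

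\section{Sample complexity}
\label{sec:sample}

\thmsample*

We use Hoeffding's inequality~\cite{Hoeffding63} in the following form. The frequency of an event in $k$ independent trials differs from its probability by more than $\varepsilon$ with probability at most $2\exp(-2k\varepsilon^2)$.

\begin{proof}
For $e\in E$ and $1\leqslant j\leqslant c_{\max}$, let $q_{e,j}$ be the probability that $f^*(c)(e)\geqslant j$, and let $\hat q_{e,j}$ be the frequency of this event in the samples. By Hoeffding's inequality and a union bound, with probability at least $1-p$ we have $|\hat q_{e,j}-q_{e,j}|\leqslant 1/N$ for all $N$ pairs $(e,j)$. Assume that this holds.

Let $\sigma_j(x)=-1$ if $j\leqslant x$, and $\sigma_j(x)=1$ otherwise. Then $|x-y|=x+\sum_{j=1}^{y}\sigma_j(x)$ for all integers $x,y\geqslant0$. Applying this on each edge, we get, for every $f\in\mathbb{Z}_{\geqslant0}^E$,
\[
\Big|\frac1k\sum_{i=1}^k\|f-f^*(c_i)\|_1-\mathbb{E}_{c\sim\mathcal{D}}\|f-f^*(c)\|_1\Big|
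=\Big|\sum_{e,j}\sigma_j(f(e))\,(\hat q_{e,j}-q_{e,j})\Big|\leqslant1.
\]
The two objectives differ by at most $1$ everywhere, so a minimizer of the first is within $2$ of optimal for the second.
\end{proof}

\section{Limitations and open problems}

\paragraph{Choice of paths.}
The constant $3$ cannot be improved if paths are chosen arbitrarily. Take the path $s\to a\to b\to t$ with $c=f=(\eta,2\eta,\eta)$, so that the error is $\eta$. The algorithm may push $\eta$ units from $b$ to $s$, then $\eta$ from $t$ to $a$, and then $\eta$ from $s$ to $t$. We have not studied which order works best in practice. Our analysis also gives no bound independent of the error; as noted in~\cite{PolakZ22}, one gets such a bound by interleaving with any classical algorithm.

\paragraph{Multiple optimal solutions.}
Theorem~\ref{thm:warmstart} charges for the distance to the nearest maximum flow, whereas Theorem~\ref{thm:sample} concerns a maximum flow fixed in advance for each instance. Sakaue and Oki~\cite{SakaueO23} pointed out this gap in~\cite{PolakZ22}, and our argument does not close it.

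\end{document}
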